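# When does subsampling separate gene modules? Three regimes of random-partition canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jiang, Feldman, Bickel and Huang build a gene network by subsampling the genes, splitting each subsample at random and averaging products of absolute canonical weights. Subsampling is meant to give each module its own block in the resulting matrix. We study when it does so, for their diagonal criterion without the sparsity penalty, in a Gaussian model with $n$ experiments and $m\to\infty$ disjoint, equally correlated modules of about $k$ genes. Under growth conditions on $k$ and the number of subsamples, we find the entrywise limit of the rescaled matrix outside a vanishing fraction of the genes. For equal module sizes and subsampling level $s$, it depends on $\tau=smk/((1-s)n)$. If $\tau/(2\log m)\to t<1$, the ratio of between-module to within-module weights tends to $2t/\pi$. If $n\ge m^3$, the ratio tends to $2/\pi$ throughout $(2+\delta)\log m\le\tau\le m^{1/3-\delta}$, and the limit has rank one for $\tau\ge m^{1/3+\delta}$. When the sizes have Gaussian fluctuations of variance $k$, the first regime is instead dominated by $m^{1-s+o(1)}$ modules.

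## 1. Introduction

The communities of a gene network are usually read as functional modules. A rule for turning expression data into edge weights should therefore give larger weights inside modules than between them. Wang et al. (2015) proposed such a rule, based on canonical correlation analysis (CCA) between random halves of random subsets of the genes.

Each subset contributes the outer product of one vector with itself, so any block structure must come from differences between these vectors. Proposition 2.1 of Wang et al. treats one module, with a fixed number of genes and infinitely many experiments. They also report a two-module example, in the same limit, in which subsampling produces two blocks. With many modules and finitely many experiments there is a competing effect: chance correlations mix the modules, in the same way in every subsample. We ask when subsampling overcomes this mixing.

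The high-dimensional theory of CCA concerns one prescribed partition and a bounded number of signals [Bao et al. (2019), Bykhovskaya and Gorin (2023), Pu, Zhang and Hu (2026)]. Its phase transition separates detectable from undetectable signals. Subsampling of variables has also been studied as a source of stability [Ma and Sun (2026)]. In our problem every module is strong, their number grows, and the procedure relies on the *instability* of a leading eigenvector.

The closest mathematical work concerns Wigner matrices with a random diagonal. Lee and Schnelli (2016) and Krajenbrink, Le Doussal and O'Connell (2021) study a localization transition at the spectral edge for bounded diagonal entries. Shou and van Handel (2024) find a logarithmic localization threshold for nonhomogeneous Gaussian matrices. The perturbation scale $m^{-1/6}$ appears for the largest eigenvalue in Johansson (2007), and for edge eigenvectors under a Wigner perturbation in Cipolloni, Erdős and Henheik (2026). Bordenave, Lugosi and Zhivotovskiy (2020) determine the sensitivity of the leading eigenvector to resampling entries. Cipolloni et al. (2024) prove decorrelation of bulk eigenvectors under two deformations of one Wigner matrix.

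In this paper we show that, in a Gaussian model with many comparable modules and under the growth conditions of Section 2.3, the unpenalized procedure reduces to such a matrix. The data supply the Wigner part, and each subsample redraws part or all of the diagonal. We approximate the joint law of the leading eigenvectors over a growing number of subsamples. This gives the limit of the edge weight matrix, outside a vanishing fraction of the genes, in three regimes.

Section 2 describes the procedure and the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplementary information that follows.

## 2. Methods

### 2.1. Motivation

Suppose that $m$ independent modules have $k$ genes each. Subsampling changes their relative strengths by amounts of order $k^{-1/2}$, and the most favored module gains order $\sqrt{\log m/k}$. The chance correlations between modules form a matrix with norm of order $\sqrt{m/n}$. Comparing these quantities suggests when a subsample can single out one module.

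Blocks do not require this, however. It is enough that different subsamples produce unrelated mixtures of modules, since genes in one module then rise and fall together. A much smaller perturbation achieves that, which is why there are two thresholds.

### 2.2. Review of the procedure

Let $\hat R$ be the sample correlation matrix of $p$ genes. We use the diagonal criterion of Witten, Tibshirani and Hastie (2009) adopted by Wang et al., without its $L_1$ constraints. The experiments will be independent, so their normalization step is omitted.

*Step (i): Subsampling.* In run $b$, draw a uniformly random set of $2\lfloor sp/2\rfloor$ genes.

*Step (ii): Random partition.* Split it uniformly into equal halves $X,Y$. Maximize $w_1^\top\hat R_{XY}w_2$ over unit vectors and list the absolute weights, with zeros for unsampled genes. Let $\bar c_b\in\mathbb R^p$ be the average list over $N$ partitions.

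*Step (iii): Aggregation.* After $B$ independent runs, set, for $i\ne j$,
$$
\bar A_{ij}=\frac1B\sum_{b=1}^B\bar c_{b,i}\bar c_{b,j},
\qquad
\tilde A=\frac{mk}{2s}\,\bar A .
$$

Wang et al. divide $\bar A$ by its largest entry. We return to that normalization in Section 3.2.

### 2.3. A model with many modules

Fix $r,s\in(0,1)$, $\nu\ge0$ and $C_0<\infty$. Let $m\to\infty$, with an integer $k\le m^{C_0}$. The modules $K_1,\dots,K_m$ have sizes
$$
k_a=\lfloor k+\nu\sqrt k\,\zeta_a\rfloor ,
$$
truncated to the integers in $[k/2,2k]$, where the $\zeta_a$ are independent standard normal variables. Thus $\nu=0$ gives equal sizes, and $\nu=1$ matches the variance under random allocation of genes to modules. There are also at most $C_0mk$ noise genes, so $p\asymp mk$.

The expression vector of gene $i$ is
$$
z_i=\sqrt r\,f_a+\sqrt{1-r}\,f_i'\quad(i\in K_a),
\qquad z_i=f_i'\quad(i\text{ a noise gene}),
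$$
where all $f_a,f_i'$ are independent $N(0,I_n/n)$ vectors. We take $\hat R_{ij}=z_i^\top z_j/(\|z_i\|\|z_j\|)$. Centering would only replace $n$ by $n-1$. Define
$$
v=\nu^2+\frac{1-s}{s},\qquad h=\frac{\nu^2}{v},\qquad \tau=\frac{mk}{vn}.
$$

Throughout, $N\ge1$ is arbitrary and $B/\log m\to\infty$. We consider three regimes, with $\delta>0$ fixed.

* **Regime I.** $\tau/(2\log m)\to t\in[0,1)$ and $k/\log^3m\to\infty$. If $\nu=0$, we also require $B/(m\log m)\to\infty$.
* **Regime II.** $(2+\delta)\log m\le\tau\le m^{1/3-\delta}$ and $n\ge m^3$.
* **Regime III.** $\tau\ge m^{1/3+\delta}$ and $n\ge m^3$.

For example, with $k=m^3$ and $B=m^2$, increasing $n$ takes one system through III, II and I. The changes occur near $n=m^{11/3}$ and $n=m^4/(2v\log m)$.

## 3. Results

### 3.1. Asymptotic behavior of the edge weight matrix

**Theorem 3.1.** *In each regime there is a random set $\mathcal G$, containing all but $o_P(p)$ genes, such that*
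$$
\max_{i\ne j\in\mathcal G}|\tilde A_{ij}-A^*_{ij}|\to0\quad\text{in probability}.
$$
*Here $A^*_{ij}=0$ if either gene is a noise gene. For $i\in K_a$ and $j\in K_{a'}$, its value is as follows.*

| Regime | $a=a'$ | $a\ne a'$ |
|---|---|---|
| I, $\nu=0$ | $1$ | $2t/\pi$ |
| I, $\nu>0$ | $t$ | $2t/\pi$ |
| II | $1$ | $2/\pi$ |
| III | $\xi_a^2$ | $\lvert\xi_a\xi_{a'}\rvert$ |

*In the last row, $\xi_1,\dots,\xi_m$ are independent standard normal variables, coupled with the data on an enlarged probability space.*

Because the convergence is uniform, it describes the graph obtained by thresholding.

**Corollary 3.2.** *Join two genes when $\tilde A_{ij}$ exceeds a fixed positive cutoff. In Regimes I and II, if the cutoff lies strictly between the two tabulated values, then with probability tending to one, two genes of $\mathcal G$ are joined exactly when they share a module. In Regime III, for every such fixed positive cutoff, the proportion of edges lying within modules tends to zero in probability.*

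The first assertion is immediate. For the second, the theorem gives order $p^2$ edges, while only $O(p^2/m)$ pairs lie within modules.

### 3.2. The modules selected in Regime I

**Proposition 3.3.** *In Regime I, each run $b$ has a winning module $a_b^*$ such that, in probability,*
$$
\frac12\sum_{i\in K_{a_b^*}}\bar c_{b,i}^2\to1-t,
\qquad
\max_{a\ne a_b^*}\sum_{i\in K_a}\bar c_{b,i}^2\to0 .
$$
*If $\nu=0$, the winners are independent and uniform. If $\nu>0$, fix $0<\varepsilon<\min(h,1-h)$. For a given run, each of the following has probability tending to one:*

1. *The winner is among the $m^{1-h+\varepsilon}$ largest modules.*
2. *The winner avoids a given set of at most $m^{1-h-\varepsilon}$ modules, which may be chosen using the sizes.*
3. $\max_{i\ne j}\tilde A_{ij}\ge m^{h-\varepsilon}$.

Thus, in Regime I with unequal sizes, dividing by the largest entry sends all weights on $\mathcal G$ to zero.

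### 3.3. Effects of tuning parameters

1. For equal sizes in Regime I, the between-module weight is proportional to $s/(1-s)$. Lowering $s$ from $0.7$ to $0.5$ divides it by $7/3$. Within Regime II, the limit does not depend on $s$, $r$ or $\nu$.
2. In Regime II, $B=\log^2m$ runs display almost all $m$ modules. The blocks there do not arise by finding one module per run.
3. For $\nu=1$ we have $h=s$. At the level $s=0.7$ suggested by Wang et al., about $m^{0.3}$ modules win almost all runs in Regime I.
4. More experiments can remove blocks. For $\nu>0$, a typical within-module entry of $\tilde A$ tends to $1$ in Regime II, but to $0$ in Regime I with $t=0$.

## 4. Discussion

In this model, subsampling produces blocks by two mechanisms. When $\tau$ is below $2\log m$, a run singles out one module. Between that threshold and $m^{1/3}$, a run spreads its weight over all modules, and the blocks reflect the difference between $\mathbb E\xi^2=1$ and $(\mathbb E|\xi|)^2=2/\pi$.

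These thresholds belong to the procedure. They are not limits on recovery, since thresholding $\hat R$ itself finds the modules in all three regimes.

Several cases remain open. We do not treat the windows $\tau=(2+o(1))\log m$ and $\tau=m^{1/3+o(1)}$, and we do not claim that $n\ge m^3$ is necessary. In Regimes II and III we do not control entries outside $\mathcal G$, including the largest one. Active $L_1$ constraints would discourage mixing and require a separate analysis, as would overlapping modules.

## Supplementary information: proofs

Error terms for vectors and matrices refer to the Euclidean and operator norms. Bounds indexed by $a$ hold simultaneously for all modules. Constants $c,C$ may depend on the fixed parameters, and $e_a$ denotes a coordinate vector.

Let $W^0$ be an $m\times m$ GOE matrix, with off-diagonal variance $1/m$ and diagonal variance $2/m$. Let $g_1,\dots,g_B$ be standard Gaussian vectors in $\mathbb R^m$. Take these independent of each other and of $\zeta$, and put
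$$
\begin{aligned}
W&=W^0-r\operatorname{diag}(W^0),& d_b&=\sqrt h\,\zeta+\sqrt{1-h}\,g_b,\\
V_b&=\tau^{-1/2}\operatorname{diag}(d_b),& H_b&=W+V_b .
\end{aligned}
$$
Let $u_b$ be a leading unit eigenvector of $H_b$, and let $a_b^*=\arg\max_a d_b(a)$. For a single run we drop $b$, write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues, and set $\Delta=\lambda_1-\lambda_2$. Sections S2 and S3 prove, without using Section S1, that
$$
\Delta^{-1}=
\begin{cases}
O_P(\sqrt{\tau\log m})&\text{in Regime I},\\
O_P(m^{2/3})&\text{in Regimes II and III}.
\end{cases}
\tag{S.1}
$$

### S1. Reduction to a matrix indexed by modules

Write $a(i)$ for the module of gene $i$, with $u(a(i))=0$ for noise genes. Label module genes by pairs $(a,l)$ with $l\le2k$, so that variables attached to genes can be defined before the sizes are drawn.

**Lemma S1.** *In each regime, the data and runs can be coupled with the $H_b$ and with independent Bernoulli$(s)$ variables $\chi_{ib}$, independent of $(W^0,\zeta,g_1,\dots,g_B)$, so that, uniformly in $b$,*
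$$
\mathbb E\sum_i\Big(\bar c_{b,i}-\sqrt{2/(sk)}\,\chi_{ib}\,|u_b(a(i))|\Big)^2\to0 .
$$

*Proof.* Put
$$
\rho=\sqrt{m/n},\qquad \omega=\rho+\sqrt{\log m/k},\qquad
\gamma=\omega^2+k^{-3/4}m^{-1/4}\sqrt{\log m}.
$$
Since $\rho^2=v\tau/k$, we have $\omega\to0$ in every regime. In Regime I, $\omega^2=O(\log m/k)$, and (S.1) gives $(\rho\Delta)^{-1}=O_P(\sqrt{k\log m})$. In the other regimes, $\rho\le1/m$ and $k\ge c\rho^{-2}\log m$, so $\gamma/\rho=O(m^{-3/4})$. In all cases,
$$
\gamma/(\rho\Delta)=o_P(1). \tag{S.2}
$$

We use the quantile coupling of Komlós, Major and Tusnády (1975). A sum $S$ of $j$ i.i.d. variables, with moment generating function finite near zero, can be coupled with a standard normal $g$ so that
$$
|S-\mathbb ES-g\sqrt{\operatorname{Var}S}|\le C+C(S-\mathbb ES)^2/j
\quad\text{when }|S-\mathbb ES|\le cj .
$$

*Step 1: The subsample.* First keep each gene independently with probability $s$, coupling the count in $K_a$ with $g(a)$. That count is $sk+s\sqrt{vk}\,d(a)+O_P(\log m)$.

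Next add or delete $O_P(\sqrt p)$ uniformly chosen genes to reach the prescribed size. Conditionally, the change in each module is a signed hypergeometric variable. Its mean is $\mu(1+O_P(\sqrt{\log m/k}))$, for a common $\mu=O_P(\sqrt{k/m})$. By Bernstein's inequality, the change is
$$
\mu+O_P\big((k/m)^{1/4}\sqrt{\log m}+\log m\big).
$$
With $c_0=\mu/(sk)$, the final counts $k_a'$ therefore satisfy
$$
k_a'/(sk)=1+c_0+\rho V_{aa}+O_P(\gamma).
$$

Now give the genes fresh independent uniform labels in $[0,1]$. Select the $k_a'$ smallest labels in each module, and do likewise for the noise genes. The subsample is uniform. Let $\chi_i$ indicate that the label of $i$ is at most $s$. It differs from the selection indicator on $o_P(k)$ genes in each module.

For a random split, let $k_a^X,k_a^Y$ be the module counts. Put $D_X=\operatorname{diag}(2k_a^X/(sk))^{1/2}$, and similarly $D_Y$. Both are $I+O_P(\omega)$. Expanding the square roots gives
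$$
D_X+D_Y-2I=c_0I+\rho V+O_P(\gamma). \tag{S.3}
$$

*Step 2: The factors.* Let $F=(f_1,\dots,f_m)$. Bartlett's decomposition gives $F^\top F=TT^\top$, where $T$ is lower triangular with independent entries. The subdiagonal entries are $N(0,1/n)$, and $nT_{aa}^2$ is chi-square with $n-a+1$ degrees of freedom. Quantile coupling gives $T_{aa}=1+g_a'/\sqrt{2n}+O_P(\rho^2)$, with independent standard normal $g_a'$. Hence
$$
F^\top F=I+\rho W^0+O_P(\rho^2) \tag{S.4}
$$
for a GOE matrix $W^0$ that is a function of $F$.

*Step 3: The cross-correlation matrix.* Let $U_X$ have as columns the normalized indicators of the sets $K_a\cap X$, and put $\kappa=rsk/2$. The data on $X$ are
$$
Z_X=\sqrt\kappa\,FD_XU_X^\top+E_X,
$$
where $E_X$ contains the gene-specific noise. The same holds for $Y$. Standard Gaussian norm bounds give
$$
\|F^\top E_Y\|=O_P(\rho\sqrt k),\qquad
\|F^\top E_YU_Y\|=O_P(\rho),\qquad
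\|E_X^\top E_Y\|=O_P(\rho\sqrt k+\rho^2k),
$$
and the same bounds with $X,Y$ exchanged. Thus $\kappa^{-1}Z_X^\top Z_Y$ differs from $U_XD_XF^\top FD_YU_Y^\top$ by $O_P(\omega)$. After multiplication by $U_X^\top$ on the left and $U_Y$ on the right, the difference is $O_P(\omega^2)$.

Standardization multiplies column $i$ by
$$
\|z_i\|^{-1}=1-\tfrac12(\|z_i\|^2-1)+O_P(\log m/n)=1+O_P(\rho).
$$
The average of $\|z_i\|^2-1$ over either half of $K_a$ is $r(\|f_a\|^2-1)+O_P(\sqrt{\log m/(nk)})$. Standardization therefore adds $-r\rho\operatorname{diag}(W^0)+O_P(\omega^2)$ to the compressed matrix. With (S.3) and (S.4), we obtain
$$
\kappa^{-1}\hat R_{XY}=U_XU_Y^\top+\mathcal E,\qquad
\|\mathcal E\|=O_P(\omega),\qquad
U_X^\top\mathcal EU_Y=c_0I+\rho H+O_P(\gamma).
$$

*Step 4: The weights.* Form the symmetric matrix with off-diagonal blocks $\kappa^{-1}\hat R_{XY}$ and its transpose. Its leading eigenvector is $w=(w_1,w_2)/\sqrt2$, with eigenvalue $\lambda$, say. When $\mathcal E=0$, this matrix is the identity on the range of $\mathcal U=2^{-1/2}\binom{U_X}{U_Y}$ and is negative semidefinite on the orthogonal complement. Hence $w=\mathcal Ux+O_P(\omega)$, where $x=\mathcal U^\top w$.

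Multiplying the eigenvalue equation by $x^\top\mathcal U^\top$ gives
$$
\lambda\|x\|^2=(1+c_0)\|x\|^2+\rho\,x^\top Hx+O_P(\gamma).
$$
Testing with $\mathcal Uu$ gives $\lambda\ge1+c_0+\rho\lambda_1-O_P(\gamma)$. Thus $x^\top(\lambda_1-H)x=O_P(\gamma/\rho)$, and (S.2) implies $x=\pm u+o_P(1)$.

Replacing $k_a^X,k_a^Y$ by $sk/2$, and the selection indicators by $\chi_i$, changes the weight vector by $o_P(1)$. The actual and approximating vectors have bounded norm, so the convergence holds in mean square. The approximation does not depend on the split. Convexity therefore extends the bound to the average over $N$ splits. ∎

### S2. Regime I

**Lemma S2.** *In Regime I, (S.1) holds. If $t=0$, then $u=\pm e_{a^*}+o_P(1)$. If $t>0$, then*
$$
u=\pm\sqrt{(1-t)/t}\;Re_{a^*}+o_P(1),
\qquad R=(t^{1/2}+t^{-1/2}-W^0)^{-1}.
$$

This is the eigenvector produced by a rank-one perturbation [Benaych-Georges and Nadakuditi (2011)]. Here we must show that the many nearly maximal entries of $V$ do not mix.

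*Proof.* Let $\theta_1>\theta_2$ be the two largest diagonal entries of $V$. Gaussian extreme value theory gives
$$
\theta_1\xrightarrow{P}t^{-1/2}\in(1,\infty],\qquad
\theta_2/\theta_1\xrightarrow{P}1,\qquad
\frac{\theta_1}{\theta_1-\theta_2}=O_P(\log m).
$$
Let $L=\{a:|d(a)|>(\log m)^{1/4}\}$. Then
$$
\beta:=\sqrt{(|L|+\log m)/m}=o_P(1/\log m).
$$
Let $H^-$ be the principal submatrix of $H$ on $L^c$. It differs from $W_{L^cL^c}$ by $o_P(\theta_1)$, so $\|H^-\|\le2+o_P(\theta_1)$. For a small constant $c>0$, define
$$
z_0=\|H^-\|+c\theta_1,\qquad
\phi(z)=z-m^{-1}\operatorname{tr}(z-H^-)^{-1}.
$$
With probability tending to one, $1\le\phi'\le C$ on $[z_0,\infty)$ and $\theta_2-\phi(z_0)$ is bounded below by a positive constant. For $t=0$, the latter follows from $\phi(z_0)\le z_0$. For $t>0$, it follows from the semicircle limit $\phi(y+1/y)\to y$, valid for $y>1$.

Conditionally on $d$ and $H^-$, the matrix $W_{L^cL}$ has independent $N(0,1/m)$ entries. Apply the Hanson–Wright inequality on a $1/4$-net of the unit sphere of $\mathbb R^L$ and a $1/m$-net of $[z_0,z_0+m]$. For larger $z$, the resolvent has norm at most $1/m$. Since $\|W_{LL}\|=O_P(\beta)$, the Schur complement of $z-H^-$ in $z-H$ is
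$$
\phi(z)I-V_{LL}+O_P(\beta),\qquad\text{uniformly in }z\ge z_0 .
$$
Its negative eigenvalues count the eigenvalues of $H$ above $z$. Therefore $\phi(\lambda_j)=\theta_j+O_P(\beta)$ for $j=1,2$, which proves (S.1).

The restriction $u_L$ lies in the kernel of this Schur complement at $\lambda_1$. Thus $(\theta_1-V_{LL})u_L=O_P(\beta)$, and $u_L=u(a^*)e_{a^*}+o_P(1)$. Consequently,
$$
(\lambda_1-W)u=Vu=\theta_1\big(u(a^*)e_{a^*}+o_P(1)\big).
$$
Also $\lambda_1=\theta_1+1/\theta_1+o_P(\theta_1)$ and $W-W^0=o_P(1)$. This proves the case $t=0$, and identifies the direction of $u$ when $t>0$.

Finally, let $J$ be any set of $O(\log^2m)$ indices independent of $W^0$. Orthogonal invariance, concentration on the sphere and the semicircle law give
$$
R_{JJ}=\sqrt t\,I+o_P(1),\qquad (R^2)_{JJ}=\frac{t}{1-t}I+o_P(1). \tag{S.5}
$$
Taking $J=\{a^*\}$ gives the normalization. ∎

**Lemma S3.** *In Regime I, for any $q\le3\log^2m$ runs there are independent standard Gaussian vectors $\Xi_b\in\mathbb R^m$ such that, with suitable signs of the $u_b$,*
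$$
\mathbb E\sum_{b=1}^q\big\|u_b-\sqrt{1-t}\,e_{a_b^*}-\sqrt{t/m}\;\Xi_b\big\|^2=o(q). \tag{S.6}
$$

*Proof.* The case $t=0$ follows from Lemma S2, so assume $t>0$. Put $\Lambda=\sqrt{2\log m}$. For fixed small $\eta>0$, we have $\max_a d(a)\ge(1-\eta)\Lambda$ with probability $1-O(1/m)$. Since $(d_1(a)+d_2(a))/2$ has variance $(1+h)/2<1$,
$$
\mathbb P(a_1^*=a_2^*)\le O(1/m)+m^{1-2(1-\eta)^2/(1+h)}\le m^{-c}.
$$
The $q$ winners are thus distinct with probability tending to one. Condition on them and call their set $J$.

By (S.5), the rows in $J$ of $\sqrt{(1-t)/t}\,R_{\cdot J}$ form $\sqrt{1-t}\,I+o_P(1)$. The remaining rows form a matrix with Gram matrix $tI+o_P(1)$, whose law is invariant under left orthogonal multiplication. Its polar factor is uniformly distributed. It can therefore be realized as the polar factor of a standard Gaussian $(m-q)\times q$ matrix, and it differs by $o_P(1)$ from that matrix divided by $\sqrt m$.

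Complete the Gaussian matrix with $q$ fresh rows. If winners coincide, use an entirely fresh matrix. Lemma S2 now gives (S.6) in probability, and uniform integrability gives it in expectation. ∎

*Proof of Proposition 3.3.* The two limits follow from Lemma S1 and (S.6) with $q=1$. If $\nu=0$, then $d_b=g_b$, so the winners are independent and uniform.

Suppose $\nu>0$. The vector $\zeta-\sqrt h\,d$ is independent of $d$, so $\zeta_{a^*}=(\sqrt h+o_P(1))\Lambda$. The expected number of modules with $\zeta_a\ge(\sqrt h-\eta)\Lambda$ is at most $m^{1-(\sqrt h-\eta)^2}$. This proves assertion 1.

If $\zeta_a\le(\sqrt h+\eta)\Lambda$, then
$$
\mathbb P\big(d(a)\ge(1-\eta)\Lambda\mid\zeta\big)\le m^{-(1-h-2\eta)^2/(1-h)} .
$$
A union bound with $\eta$ small proves assertion 2.

By Lemma S1,
$$
\frac{mk}{2s}\sum_{i\ne j\in K_{a_b^*}}\bar c_{b,i}\bar c_{b,j}=(1-t+o_P(1))mk^2 .
$$
By assertion 1, the $m^{1-h+\varepsilon/2}$ largest modules win a fraction $1-o_P(1)$ of the runs. They contain $O(k^2m^{1-h+\varepsilon/2})$ within-module pairs. Averaging over these pairs proves assertion 3. ∎

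### S3. Regimes II and III: dependence between runs

Write $\langle D\rangle=m^{-1}\operatorname{tr}D$. Call a deterministic diagonal $V$ *admissible* if $\|V\|\le1-\delta'$ and $\langle V^2\rangle\le1/\log m$. For small $\delta'=\delta'(\delta)>0$, each $V_b$ is admissible with probability $1-O(m^{-c})$. In Regime III the failure probability is smaller than every power of $m$.

With $\alpha=2(1-r)^2-1\in(-1,1)$, the covariance operator of $W$ is
$$
\mathcal S[D]=\mathbb E\,WDW=\langle D\rangle I+m^{-1}\big(D^\top+(\alpha-1)\operatorname{diag}D\big).
$$
For $\operatorname{Im}z>0$, let $M$ be the solution of $M^{-1}=V-z-\mathcal S[M]$ with positive imaginary part. It is diagonal. Extend it to the lower half-plane by conjugation.

We first check that $M$ is bounded for admissible $V$. Put $y_a=|M_{aa}|^{-2}-\alpha/m$. Taking imaginary parts gives
$$
y_a\operatorname{Im}M_{aa}=\operatorname{Im}z+\operatorname{Im}\langle M\rangle .
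$$
Hence $y_a>0$ and $m^{-1}\sum_a y_a^{-1}\le1$. In particular, $|M_{aa}|^2\le m/(1+\alpha)$, so
$$
M_{aa}^{-1}=V_{aa}-(z+\langle M\rangle)+O(m^{-1/2}).
$$
Jensen's inequality gives $m^{-1}\sum_a y_a\ge1$. Since $\langle V^2\rangle\to0$, it follows that $|z+\langle M\rangle|\ge1-o(1)$. Therefore
$$
\|M\|\le C,\qquad \langle|M|^2\rangle\le1+C/m,\qquad
|M_{aa}|\ge c\ \text{ for bounded }z. \tag{S.7}
$$

The entries of $W$ are Gaussian, independent up to symmetry, and have variances of order $1/m$. With (S.7), this verifies Assumptions (A)–(G) of Alt et al. (2020). Let $\lambda_+$ be the right endpoint of the measure with Stieltjes transform $\langle M\rangle$. It is a regular edge by their Remark 2.5.

We use their Theorem 2.6, Corollaries 2.7–2.9 and Proposition 3.1. For every small $\varepsilon>0$, uniformly in admissible $V$, the following fail with probability smaller than every power of $m$.

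* **(E1)** At $z=\lambda_+\pm\mathrm i m^{-2/3}$, the resolvent $G=(H-z)^{-1}$ satisfies $|\langle D(G-M)\rangle|\le m^{-1/3+\varepsilon}\|D\|$ for a given deterministic $D$. Also $|\operatorname{Im}\langle M\rangle|\le Cm^{-1/3}$.
* **(E2)** $|\lambda_1-\lambda_+|\le m^{-2/3+\varepsilon}$, and $\lambda_1-\lambda_j\ge c(j/m)^{2/3}$ for $j>m^\varepsilon$.
* **(E3)** The first $m^\varepsilon$ unit eigenvectors have squared entries at most $m^{-1+\varepsilon}$.

Their Theorem 2.11 says that the two largest eigenvalues have the joint GOE edge limit, up to a scale factor bounded above and below. Since that limit has no ties, (S.1) follows.

**Lemma S4.** *In Regime II, $\mathbb E(u_1^\top u_2)^2\le m^{-c}$. In Regime III, $(u_1^\top u_2)^2\to1$ in probability.*

*Proof for Regime II.* Outside an event of probability $O(m^{-c})$, both $V_1,V_2$ are admissible and the diagonal entries of $V_1-V_2$ have empirical variance at least $(1-h)/\tau$. Condition on such a pair. Let $G_j,M_j$ be as in (E1), each at its own edge and with either sign.

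We use the stability factor $1-\langle M_1M_2\rangle$, as Cipolloni et al. (2024) do in the bulk. Insert $G_1=M_1-M_1(W+\mathcal S[M_1])G_1$ and integrate by parts in $W$:
$$
\mathbb E\langle G_1G_2\rangle
=\mathbb E\langle M_1G_2\rangle
+\mathbb E\langle M_1\mathcal S[G_1-M_1]G_1G_2\rangle
+\mathbb E\langle M_1\mathcal S[G_1G_2]G_2\rangle .
$$
We have $\|G_j\|\le m^{2/3}$ and $\langle G_jG_j^*\rangle=m^{2/3}|\operatorname{Im}\langle G_j\rangle|$. By (E1),
$$
\langle G_jG_j^*\rangle\le Cm^{1/3+\varepsilon},\qquad
\|\mathcal S[G_1-M_1]\|\le Cm^{-1/3+\varepsilon}.
$$
By Cauchy–Schwarz, the first two terms on the right are $O(m^{2\varepsilon})$. The third is $\langle M_1M_2\rangle\mathbb E\langle G_1G_2\rangle+O(m^{2\varepsilon})$. Exceptional events are negligible because all terms are polynomially bounded. Thus
$$
(1-\langle M_1M_2\rangle)\,\mathbb E\langle G_1G_2\rangle=O(m^{2\varepsilon}).
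$$

The matrix $M_1^{-1}-\overline{M_2}^{\,-1}$ equals $V_1-V_2$, up to a scalar matrix and $O(1/m)$. Hence (S.7) gives
$$
|1-\langle M_1M_2\rangle|\ge\tfrac12\big\langle|M_1-\overline{M_2}|^2\big\rangle-C/m\ge c/\tau .
$$
Combining the four choices of signs yields $\mathbb E\langle\operatorname{Im}G_1\operatorname{Im}G_2\rangle\le C\tau m^{2\varepsilon}$ in the upper half-plane. There, (E2) gives $\operatorname{Im}G_j\succeq\frac12m^{2/3-2\varepsilon}u_ju_j^\top$. The conditional expectation of $(u_1^\top u_2)^2$ is therefore at most $C\tau m^{-1/3+6\varepsilon}$. Take $6\varepsilon<\delta$.

*Proof for Regime III.* Put $\beta=m^{2/3+\varepsilon}$ and write, in an eigenbasis of $H$,
$$
\Phi=\frac{e^{\beta H}}{\operatorname{tr}e^{\beta H}}=\sum_j\pi_j\psi_j\psi_j^\top .
$$
By (S.1), $\|\Phi-uu^\top\|_F=o_P(1)$. Differentiation gives
$$
\frac{\partial\Phi}{\partial V_{aa}}
=\sum_{j,l}Q_{jl}\,\psi_j(a)\psi_l(a)\,\psi_j\psi_l^\top-\beta\Phi_{aa}\Phi,
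\qquad Q_{jl}=\frac{\pi_j-\pi_l}{\lambda_j-\lambda_l},
$$
with $Q_{jj}=\beta\pi_j$. For $j\le l$, convexity of the exponential gives
$$
0\le Q_{jl}\le\min\big\{\beta e^{-\beta(\lambda_1-\lambda_j)},\ (\lambda_1-\lambda_l)^{-1}\big\}.
$$

By (E2), terms with both indices above $m^\varepsilon$ are negligible. For $j\le m^\varepsilon$, (E2) and (E3) give
$$
\sum_lQ_{jl}^2\le Cm^\varepsilon\beta^2,\qquad
\sum_a\psi_j(a)^2\psi_l(a)^2\le m^{-1+\varepsilon}.
$$
They also give $\sum_a\Phi_{aa}^2\le\max_a\Phi_{aa}\le2m^{-1+\varepsilon}$. The derivatives are always polynomially bounded, so
$$
\mathbb E\sum_a\|\partial\Phi/\partial V_{aa}\|_F^2\le Cm^{1/3+5\varepsilon}.
$$
The Gaussian Poincaré inequality in $g$, conditionally on $W$ and $\zeta$, now yields
$$
\mathbb E\|\Phi_1-\Phi_2\|_F^2\le C\tau^{-1}m^{1/3+5\varepsilon}.
$$
This tends to zero when $5\varepsilon<\delta$. ∎

### S4. Regimes II and III: Gaussian approximation

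All directions in a random subspace of small relative dimension have nearly Gaussian coordinates; see Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022). We need a version for a growing number of directions.

**Lemma S5.** *Let $\mathcal V\subset\mathbb R^m$ be a uniformly distributed subspace of dimension $\ell$. Let $O$ be an $m\times q$ matrix with orthonormal columns in $\mathcal V$, depending on $\mathcal V$ in any way. Then $O$ can be coupled with a standard Gaussian matrix $\Xi$ so that*
$$
\mathbb E\|\sqrt m\,O-\Xi\|_F^2\le Cq\ell\log(em/\ell).
$$

*Proof.* Realize $\mathcal V$ as the range of a standard Gaussian $m\times\ell$ matrix $\Gamma$, with polar factor $P$. Then $\mathbb E\|\Gamma-\sqrt mP\|^2\le C\ell$. Write $O=P\Theta$.

The $\ell\times q$ matrices with orthonormal columns contain a $\sqrt{\ell/m}$-net $\mathcal N$, in operator norm, of size at most $(3\sqrt{m/\ell})^{\ell q}$. Let $\hat\Theta$ be a nearest net point to $\Theta$. Then
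$$
\mathbb E\|\Gamma\hat\Theta-\sqrt m\,O\|_F^2\le Cq\ell .
$$
For each fixed $\Theta'\in\mathcal N$, the matrix $\Gamma\Theta'$ is standard Gaussian. The law of $\Gamma\hat\Theta$ thus has density at most $|\mathcal N|$, and relative entropy at most $\log|\mathcal N|$, with respect to Gaussian measure. By Talagrand (1996), the squared quadratic Wasserstein distance to standard Gaussian measure is at most twice the relative entropy. This gives the coupling. ∎

**Lemma S6.** *In Regime II, (S.6) holds with $t=1$. In Regime III, there is a standard Gaussian vector $\xi$ such that, with suitable signs, $\mathbb E\|u_b-\xi/\sqrt m\|^2\to0$ uniformly in $b$.*

*Proof.* For fixed $\eta>0$, the expected number of $a$ with $|V_{aa}|>\eta$ is at most $2m^{1-\eta^2}$. Admissibility and (E3) therefore give $u^\top Vu=o_P(1)$.

The leading eigenvector of $W^0$ is uniformly distributed and independent of $V$. Testing $H$ with it gives $\lambda_1\ge\lambda_{\max}(W^0)-o_P(1)$. Hence
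$$
u^\top\big(\lambda_{\max}(W^0)-W^0\big)u=o_P(1).
$$
Let $\mathcal V$ be spanned by the leading $\ell$ eigenvectors of $W^0$. It is uniformly distributed. By the semicircle law, we can choose $\ell\ge\sqrt m$ with $\ell/m\to0$ so slowly that $\mathbb E\operatorname{dist}(u,\mathcal V)^2\to0$.

In Regime II, put $U=(u_1,\dots,u_q)$. Lemma S4 gives $\mathbb E\|U^\top U-I\|_F^2\le q^2m^{-c}\to0$. Thus the projection of $U$ onto $\mathcal V$ has expected squared Frobenius distance $o(q)$ both from $U$ and from the matrices with orthonormal columns. Its polar factor is a nearest such matrix, and can be chosen with columns in $\mathcal V$. Apply Lemma S5 to this factor.

In Regime III, use the same argument with $q=1$, followed by Lemma S4. ∎

### S5. Proof of Theorem 3.1

In Regimes I and II, divide the runs into batches of sizes between $\min(B,\log^2m)$ and $3\log^2m$. Apply (S.6) to each batch, with $t=1$ in Regime II. The couplings use only $(W^0,\zeta,g_1,\dots,g_B)$ and fresh randomness, so the Gaussian vectors are independent of the $\chi_{ib}$. In Regime III, put $t=1$ and $\Xi_b=\xi$ for every $b$.

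Equip $\mathbb R^B$ with the inner product $(x,y)=B^{-1}\sum_bx_by_b$ and its norm. Set $x_{ib}=\sqrt{mk/(2s)}\,\bar c_{b,i}$, so that $\tilde A_{ij}=(x_i,x_j)$. For $i\in K_a$, put
$$
y_{ib}=\frac{\chi_{ib}}s\sqrt t\,|\Xi_b(a)|,\qquad
y'_{ib}=\frac{\chi_{ib}}s\sqrt{m(1-t)}\;\mathbf 1\{a_b^*=a\},
$$
and set both to zero for noise genes. Since every $k_a\le2k$, Lemmas S1, S3 and S6 give, for some $\eta\to0$,
$$
\mathbb E\sum_i\|x_i-y_i-y_i'\|^2\le\eta^2mk,\qquad
\mathbb E\sum_i\|y_i+y_i'\|^2\le Cmk .
$$
Discard the genes with $\|x_i-y_i-y_i'\|>\eta^{1/2}$ or $\|y_i+y_i'\|>\eta^{-1/4}$. By Markov's inequality they number $o_P(p)$. For all remaining pairs,
$$
|\tilde A_{ij}-(y_i+y_i',\,y_j+y_j')|\le2\eta^{1/4}+\eta .
$$
It remains to evaluate three kinds of terms.

*The terms $(y_i,y_j)$.* In Regimes I and II, the summands within a batch are independent and subexponential. For distinct module genes, their mean is $t$ within a module and $2t/\pi$ between modules. There are polynomially many pairs, and each batch size is much larger than $\log m$. Bernstein's inequality shows that the expected maximal deviation of a batch average tends to zero. The triangle inequality gives the same conclusion for the average over batches, which need not be independent.

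In Regime III, uniformly over distinct module genes,
$$
(y_i,y_j)=|\xi_{a(i)}\xi_{a(j)}|\big(1+O_P(\sqrt{\log m/B})\big).
$$
Discard the $o_P(m)$ modules with $|\xi_a|>(B/\log m)^{1/8}$. Since $y'=0$ in Regimes II and III, those cases are proved.

*The cross terms in Regime I.* Each run has one winner, and $\mathbb E\max_a|\Xi_b(a)|\le C\sqrt{\log m}$. Hence
$$
\mathbb E\sum_i\max_j\,(y_i',y_j)\le Ck\sqrt{m\log m}=o(mk).
$$
After discarding another $o_P(p)$ genes, all cross terms are uniformly $o(1)$.

*The terms $(y_i',y_j')$ in Regime I.* These vanish between modules. If $\nu=0$, then within a module $(y_i',y_j')$ is $m(1-t)/(s^2B)$ times a binomial$(B,s^2/m)$ variable. Since $B/(m\log m)\to\infty$, Chernoff's bound gives uniform convergence to $1-t$.

If $\nu>0$, discard the $m^{1-h/2}$ largest modules. By Proposition 3.3, the winner lies outside them with probability $o(1)$. The sum of $\|y_i'\|^2$ over the remaining genes therefore has expectation $o(mk)$. A last application of Markov's inequality makes these terms uniformly $o(1)$ outside $o_P(p)$ further genes.

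Adding the three contributions gives the table. ∎

## References

Alt, J., Erdős, L., Krüger, T. and Schröder, D. (2020). Correlated random matrices: Band rigidity and edge universality. *Ann. Probab.* **48**. Numbering follows arXiv:1804.07744.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *Ann. Statist.* **47**.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227**.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* **115**.

Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* **177**.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

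Cipolloni, G., Erdős, L. and Henheik, J. (2026). On a Rosenzweig–Porter-type model. arXiv:2607.02446.

Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2024). Eigenvector decorrelation for random matrices. arXiv:2410.10718.

Johansson, K. (2007). From Gumbel to Tracy–Widom. *Probab. Theory Related Fields* **138**.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**.

Krajenbrink, A., Le Doussal, P. and O'Connell, N. (2021). Tilted elastic lines with columnar and point disorder, non-Hermitian quantum mechanics and spiked random matrices: Pinning and localization. *Phys. Rev. E* **103**.

Lee, J. O. and Schnelli, K. (2016). Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields* **164**.

Ma, Y. and Sun, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.

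Montanari, A. and Zhou, K. (2022). High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks. *Conference on Learning Theory*.

Pu, Z., Zhang, X. and Hu, J. (2026). Asymptotic theory for sample canonical direction alignment in high-dimensional spiked CCA. arXiv:2606.09153.

Shou, L. and van Handel, R. (2024). A localization–delocalization transition for nonhomogeneous random matrices. *J. Stat. Phys.* **191**.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**.

Wang, Y. X. R., Jiang, K., Feldman, L. J., Bickel, P. J. and Huang, H. (2015). Inferring gene–gene interactions and functional modules using sparse canonical correlation analysis. *Ann. Appl. Stat.* **9** 300–323.

Witten, D. M., Tibshirani, R. and Hastie, T. (2009). A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics* **10**.
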